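# The Most Probable Labeling Problem Is NP-Hard for a Four-State HMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown, and Vinař proved that the most probable labeling problem is NP-hard for a fixed hidden Markov model (HMM). We determine how small such a model can be, for HMMs with rational probabilities and no silent states. We exhibit an NP-hard HMM with four states, two labels, two symbols, and four transitions between states of different labels. Unless NP ⊆ P/poly, none of these numbers can be reduced. Under the Exponential Time Hypothesis, our model cannot be decoded exactly in time $2^{o(\sqrt n)}$ on sequences of length $n$. On the other hand, every fixed HMM with at most two states per label can be decoded exactly in time $2^{o(n)}$.

## 1 Introduction

We give two results on exact decoding of small HMMs. First, the most probable labeling problem is NP-hard for an explicit HMM with four states and a binary alphabet, while three states always allow polynomial time. Second, no fixed HMM with at most two states per label requires fully exponential time. Throughout, probabilities are rational and every state emits a symbol.

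In sequence annotation, each state of an HMM carries a label naming the feature it models. When states share a label, many state paths give the same labeling, and the labeling of largest total probability need not be that of the Viterbi path.

Lyngsø and Pedersen [6] proved that finding this labeling is NP-hard when the HMM is part of the input. Brejová, Brown, and Vinař [2] proved it for one very large fixed HMM and noted that the size could be reduced. Their journal version [3] gives a model with a few dozen states, the smallest published example that we know of. They also decode in polynomial time every HMM in which the labeling determines the *critical edges* used, that is, the transitions between states of different labels.

Our hard model has only four critical edges, and three always allow polynomial time. It therefore limits improvements to both their hardness result and their algorithm. We reduce from PARTITION, as de Campos [4] did for a related problem in Bayesian networks. There the integers are written into the probability tables. Here the tables are fixed, and a binary string must supply the integers, offer the choices, and prevent all other choices from being profitable. The hardness concerns exact decoding, since the approximation scheme of [4] applies to every fixed HMM.

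Our upper bound uses the standard method of keeping only the extreme forward vectors [7, 8]. Wu and He [8] bound the number of such vectors for several special families of matrices. We prove that it is subexponential whenever each label has at most two states. We borrow an idea of Bochi and Rams [1]: along optimal products of $2\times2$ matrices, the directions determined by the past and by the future constrain each other. They use it to prove zero entropy under domination and non-overlapping hypotheses. HMMs need not satisfy these hypotheses, and we use an arithmetic argument instead.

## 2 NP-Completeness Proof

We first describe the model and the matrices that an input string can produce in it. We then arrange these matrices so that the probability of a labeling measures the imbalance of a partition.

**Labelings as Matrix Products.** An HMM has an initial distribution, transition probabilities $a_{u,v}$, and emission probabilities $e_v(\sigma)$. A path may end in any state. (Stopping with the same probability in every state would only rescale all labelings of a string equally.)

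The *step matrix* $M(\lambda,\mu,\sigma)$ has entries $a_{u,v}e_v(\sigma)$, where $u$ has label $\lambda$ and $v$ has label $\mu$. For a string $x$ and a labeling $w$, both of length $n$,
$$\Pr(x,w)=v_1M_2\cdots M_n\mathbf 1,\qquad M_t=M(w_{t-1},w_t,x_t).$$
Here the row vector $v_1$ lists the probabilities of starting in each state labeled $w_1$ and emitting $x_1$. We call $v_1M_2\cdots M_t$ the *forward vector* at position $t$.

**Definition 1 (The model $H_4$).** States 1 and 2 are white, and states 3 and 4 are black. The initial distribution is $(16/25,\,9/25,\,0,\,0)$. The states emit 0 with probabilities $1/2,\ 8/9,\ 0,\ 0$, respectively, and otherwise emit 1. The transition matrix is
$$\frac1{11}\begin{pmatrix}W&X\\Y&Z\end{pmatrix}
=\frac1{11}\left(\begin{array}{cc|cc}
8&9/71&204/71&0\\
0&9&0&2\\ \hline
1&0&28/17&142/17\\
0&3&8&0
\end{array}\right).$$

**Theorem 1.** *Given a binary string $x$ and a rational $T$, it is NP-complete to decide whether some labeling has $\Pr(x,w)\ge T$ in $H_4$. Under the Exponential Time Hypothesis (ETH), no algorithm finds a most probable labeling in $H_4$ in time $2^{o(\sqrt n)}$.*

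**Tokens.** In this section we multiply every step matrix by $11/4$. Put $\omega=1/71$ and
$$U(z)=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad
D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad
R=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The white emission matrices are $E_0=\operatorname{diag}(1/2,8/9)$ and $E_1=\operatorname{diag}(1/2,1/9)$. The steps from white to white are therefore
$$\tfrac14WE_0=U(\omega)D,\qquad \tfrac14WE_1=U(\omega)D^{-2}.$$

View a string $y$ as a walk from height 0, in which symbol 0 goes up by one and symbol 1 goes down by two. Let $h_i$ be the height before the $i$th symbol, and let $h$ be the final height. Since $D^jU(z)=U(2^{-j}z)D^j$, the all-white labeling of $y$, following a white position, has matrix
$$P(y)=U\Big(\omega\sum_i2^{-h_i}\Big)D^h.\tag{1}$$

We call the strings 0, 10, and 110 *tokens*. Black states cannot emit 0, so a labeling of positive probability is white at the end of every token.

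**Lemma 1.** *Following a white position, the labeling black–black–white of 110 has matrix $P(110)R$. Every other labeling of a token $y$ has matrix at most $P(y)$ in every entry.*

*Proof.* For the first claim,
$$XZYE_0=\begin{pmatrix}168\omega&64\\8&0\end{pmatrix}
=4^3\,U(21\omega)D^{-3}R=4^3P(110)R.$$
Any other labeling that ends in white has at most one black position. Changing that position to white replaces the factor $XY$ by $WE_1W$, and
$$XY=\begin{pmatrix}204/71&0\\0&6\end{pmatrix}\le
\begin{pmatrix}32&45\omega\\0&9\end{pmatrix}=WE_1W.\qquad\square$$

Thus the decoder's only real choice is whether to insert $R$ after each token 110. The other tokens let us write numbers.

**Lemma 2.** *Given $h\in\{-1,1\}$, an integer $k\ge4$, and $z\in[1/2,2]\cap\mathbb Q(\sqrt3)$, we can construct a string $y$ of length $O(k)$ with*
$$P(y)=U(z')D^h,\qquad |z-z'|<2^{-k}.$$
*The string consists of tokens 0 and 10 followed by a single token 110. The construction takes time polynomial in $k$ and the size of $z$.*

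*Proof.* Start with $0^k(10)^{k-h-3}110$, which has final height $h$. Its sum in (1) is less than $2+5/4+21/4$, so the argument of $U$ is less than $1/2$.

Inserting 010 after the first $j$ zeros of this initial string adds $\frac72\omega2^{-j}$ to the argument and changes no other height. For $j=0,\dots,k$ in turn, insert as many copies there as possible without exceeding $z$. This uses at most 40 copies for $j=0$ and at most one for each later $j$. The remaining error is less than $\frac72\omega2^{-k}$. □

*Proof of Theorem 1.* The problem is in NP because the matrix product can be evaluated exactly in polynomial time. For hardness we reduce from PARTITION: given positive integers $s_1,\dots,s_m$, decide whether $\sum_i\varepsilon_is_i=0$ for some signs $\varepsilon_i\in\{-1,1\}$.

*Goal of the Construction.* Each integer is represented by a block with two tokens 110. At the first token, inserting $R$ is always best. The second token selects the sign of the next integer. The probability will be, up to a small error, a decreasing affine function of $(\sum_i\varepsilon_is_i)^2$.

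*Details of the Blocks.* Put
$$\xi=\frac{\sqrt3}{2},\qquad d=\frac{\sqrt3-2}{\sqrt3+2},\qquad
G=16^m\sum_is_i,\qquad \eta=\frac1{128G^3}.$$
Note that $1/16<|d|<1/8$. Define
$$p_i^*=\eta s_i\,\frac{d^{1-i}-d^{i+1}}{1-d^2},\qquad
q_i^*=\eta s_i\,\frac{d^{i}-d^{2-i}}{1-d^2}.$$
Each has absolute value at most $\eta s_i16^m/4$, and
$$dp_i^*+q_i^*=\eta s_id^{\,i},\qquad p_i^*+dq_i^*=\eta s_id^{\,1-i}.\tag{2}$$

By Lemma 2, we can construct strings $\alpha_i,\beta_i$ of length $O(\log G)$ with
$$A_i:=P(\alpha_i)=U(\xi+p_i)D,$$
$$B_i:=P(\beta_i)=U(2\xi+2q_i)D^{-1}=D^{-1}U(\xi+q_i),$$
where $|p_i-p_i^*|\le\eta^2$ and $|q_i-q_i^*|\le\eta^2$. In particular,
$$\sum_i(|p_i|+|q_i|)\le \eta G/2+2m\eta^2\le\eta G\le 1/128.\tag{3}$$
The input string is $x=0\,\alpha_1\beta_1\cdots\alpha_m\beta_m$. Its length is $n=O(m\log G)$, and its first symbol gives the forward vector $\frac8{25}(1,1)$.

*The Remaining Choices.* All matrices are nonnegative. By Lemma 1, we need only consider labelings whose $i$th block has matrix $A_iR^{\sigma_i}B_iR^{\tau_i}$, with $\sigma_i,\tau_i\in\{0,1\}$. Moreover,
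$$A_i(R-I)B_i=\begin{pmatrix}2(\xi+p_i)-1\\2\end{pmatrix}
\begin{pmatrix}1&\ \xi+q_i-\tfrac12\end{pmatrix}\ge0,$$
so we may take every $\sigma_i=1$. Direct multiplication gives $U(\xi)DRD^{-1}U(\xi)=\sqrt3I+2R$. Hence
$$A_iRB_i=(2+\sqrt3)\,U(p_i)\,J\,U(q_i),\qquad J=\frac{\sqrt3I+2R}{2+\sqrt3}.$$
The matrix $J$ is doubly stochastic, commutes with $R$, and has eigenvalues 1 and $d$.

Move all factors $R^{\tau_i}$ to the right end of the product, where $R\mathbf1=\mathbf1$. Let $N_{1}=U(1)-I$, let $N_{-1}=RN_1R$, and put $\varepsilon_i=(-1)^{\tau_1+\dots+\tau_{i-1}}$. The labeling has probability $cV(\varepsilon)$, where $c=\frac{16}{25}(4/11)^{n-1}(2+\sqrt3)^m$ and
$$V(\varepsilon)=\tfrac12\,\mathbf1^{\mathsf T}\prod_{i=1}^m\big[(I+p_iN_{\varepsilon_i})\,J\,(I+q_iN_{\varepsilon_i})\big]\,\mathbf1.$$
Every sign vector with $\varepsilon_1=1$ occurs, and this restriction does not affect PARTITION.

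*Expanding the Product.* Expand $V$ in the variables $p_i,q_i$. The terms of degree at most one sum to $1+\frac12\sum_i(p_i+q_i)$.

The matrix $J^g$ has diagonal entries $(1+d^g)/2$ and off-diagonal entries $(1-d^g)/2$. So if two variables have signs $\varepsilon,\varepsilon'$ and are separated by $g$ factors $J$, their product has coefficient
$$\tfrac12\mathbf1^{\mathsf T}N_\varepsilon J^gN_{\varepsilon'}\mathbf1=\tfrac14(1-\varepsilon\varepsilon'd^g).$$
The part of degree two that depends on the signs is therefore
$$-\frac14\sum_{i<j}\varepsilon_i\varepsilon_j\,d^{\,j-i-1}(dp_i+q_i)(p_j+dq_j).\tag{4}$$
Every monomial in (4) has a coefficient of absolute value at most $1/4$. Replacing $p_i,q_i$ by $p_i^*,q_i^*$ thus changes (4) by at most $\frac14(2m\eta^2)(2\eta G)\le(\eta G)^3$. By (2), the result of this replacement is $-\frac{\eta^2}4\sum_{i<j}\varepsilon_i\varepsilon_js_is_j$.

The matrices $J$ and $N_{\pm1}$ are nonnegative with row sums at most one, so all coefficients of $V$ lie in $[0,1]$. By (3), the terms of degree at least three contribute at most $\sum_{r\ge3}(\eta G)^r/r!\le(\eta G)^3$ in absolute value. Altogether,
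$$\Big|V(\varepsilon)-C+\frac{\eta^2}{8}\Big(\sum_i\varepsilon_is_i\Big)^2\Big|\le2(\eta G)^3=\frac{\eta^2}{64},$$
where $C\in\mathbb Q(\sqrt3)$ is independent of the signs and computable in polynomial time.

*Summary.* If a partition exists, then $\max V\ge C-\eta^2/64$. Otherwise $\max V\le C-7\eta^2/64$. We complete the reduction by computing a rational $T$ within $c\eta^2/64$ of $c(C-\eta^2/16)$.

Under ETH, 3-SAT with at most $N$ variables and clauses has no $2^{o(N)}$-time algorithm [5]. The textbook reductions through SUBSET SUM turn it into PARTITION with $O(N)$ integers of $O(N)$ bits. Our string then has length $O(N^2)$, which proves the second claim. □

## 3 Computing the Most Probable Labeling in Small HMMs

We now show that every smaller model is easy, and that even $H_4$ can be decoded in subexponential time.

### 3.1 Fewer States or Critical Edges

The following is a simple extension of the segment-by-segment algorithm of [2].

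**Theorem 2.** *A most probable labeling can be found in polynomial time if at most one label has more than one state, or if there are at most three critical edges.*

*Proof.* Let $w$ be a labeling of positive probability. Call a position an *anchor* if all paths contributing to $w$ use the same state there. A position where the label changes is an anchor if the new label has one state, or if only one critical edge leads from the old label to the new one. Under either hypothesis, all other changes enter the same label. Hence at least one of any two successive changes is at an anchor.

Add anchors at positions 0 and $n+1$, with new single-state labels and with $v_1$ and $\mathbf1$ as the adjacent step matrices. The anchors cut $w$ into stretches with at most three label changes each. The probability of $w$ is a product with one matrix entry from each stretch.

Form an acyclic graph whose vertices are pairs (position, state). For $s<t$, join $(s,u)$ to $(t,v)$ by one edge for each labeling of positions $s,\dots,t$ that has at most three changes and agrees with the labels of $u$ and $v$. Its weight is the $(u,v)$ entry of the corresponding product. This graph has polynomial size.

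The product of the weights along a path from position 0 to position $n+1$ is at most the probability of the labeling it spells. For every labeling of positive probability, the path through its anchors attains equality. A path of largest product therefore gives an optimal labeling. □

**Corollary 1.** *Unless P = NP, an HMM that is NP-hard to decode has at least four states, two labels, and four critical edges. Unless NP ⊆ P/poly, it has at least two symbols. The model $H_4$ attains all four bounds.*

*Proof.* The first claim follows from Theorem 2. With one symbol, an optimal labeling depends only on $n$ and can be supplied as advice. □

### 3.2 Two States per Label

**Theorem 3.** *For every fixed HMM with rational probabilities and at most two states per label, a most probable labeling can be found in time $2^{o(n)}$.*

Add unreachable states so that each label has exactly two, and scale all step matrices by a common factor to make them integral. Choose $K\ge2$ so that products of $L$ step matrices have entries at most $K^L$. All constants below may depend on the HMM. The *slope* of a nonzero nonnegative row or column vector $u$ is $\rho(u)=u_2/(u_1+u_2)$.

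**Definition 2 (Winners and pieces).** A *setting* consists of a label $w_0$, a nonzero nonnegative row vector $v$, and a string $x_1\dots x_r$. A labeling $w_0\dots w_r$ is *regular* if its step matrices $M_1,\dots,M_r$ are nonsingular.

Given a label $\mu$ and a positive column vector $f$, the *winner* is the lexicographically first maximizer of $vM_1\cdots M_rf$ among the regular labelings ending in $\mu$, if there are any. Its *left* and *right vectors* at position $t$ are $vM_1\cdots M_t$ and $M_{t+1}\cdots M_rf$.

A *window* of length $n$ is an interval of positions $s,\dots,s+n$. Its *pieces* are the restrictions of the winners to it, as $\mu$ and $f$ vary. The matrix of a piece is $M_{s+1}\cdots M_{s+n}$.

Let $F(n)$ be the largest number of pieces in a window of length $n$ in any setting, or 1 if there are none. Splitting a window shows that $F(n+n')\le F(n)F(n')$. We will prove that $F$ is subexponential.

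**Lemma 3.** *The following hold in every setting.*

*(a) Let two winners have the same label at a position, with left vectors $u,u'$ and right vectors $g,g'$ there. If $\rho(u)<\rho(u')$, then $\rho(g)\le\rho(g')$.*

*(b) Among the pieces of a window with given first and last labels, distinct pieces have distinct matrices, and no four of these matrices lie on an affine line.*

*Proof.* (a) Exchanging prefixes gives $ug\ge u'g$ and $u'g'\ge ug'$. Therefore
$$\det\begin{pmatrix}u\\u'\end{pmatrix}\det\begin{pmatrix}g&g'\end{pmatrix}=(ug)(u'g')-(ug')(u'g)\ge0.$$
The two determinants have the signs of $\rho(u')-\rho(u)$ and $\rho(g')-\rho(g)$.

(b) If two pieces had the same matrix, we could substitute the lexicographically earlier one into a winner containing the later one, a contradiction.

Now suppose four matrices are collinear, and take a winner containing one of the two inner pieces. Its value is a linear function of the matrix in the window. Among the four matrices, this function is maximized at an inner one, so all four tie. This inner piece is therefore lexicographically first among the four. The same holds for the other inner piece, a contradiction. □

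The next lemma is where we use rationality.

**Lemma 4.** *There is a positive integer $c$ with the following property. Take a window of length $L\ge1$ and intervals $I,I'\subseteq[0,1]$ of length at most $\delta=2^{-cL}$. At most $(2L)^c$ pieces have a matrix that sends some row vector with slope in $I$ to one with slope in $I'$. The same holds for column vectors.*

*Proof.* Fix the first and last labels, at the cost of a constant factor, and put $B=K^L$. Fix one qualifying matrix $M_0$. Write $v(z)=(1-z,z)$, and choose $z_0\in I$ with $\rho(v(z_0)M_0)\in I'$.

*A Common Eigenvector.* For each qualifying matrix $M$, define
$$Q_M(z)=\det\begin{pmatrix}v(z)M\\v(z)M_0\end{pmatrix}.$$
This is an integer polynomial of degree at most two, with coefficients bounded by $H=4B^2$ in absolute value.

Choose $z\in I$ with $\rho(v(z)M)\in I'$. The determinant with rows $v(z)M$ and $v(z_0)M_0$ has absolute value at most $4B^2\delta$. Replacing $z$ by $z_0$ changes it by at most $2B^2\delta$, so $|Q_M(z_0)|\le6B^2\delta$. For large $c$ this is less than one. Every nonzero $Q_M$ is then nonconstant and has a complex root within $\sqrt{6B^2\delta}$ of $z_0$.

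Distinct roots $\zeta,\zeta'$ of such polynomials are at least $1/(64H^8)$ apart. Indeed, if $a,a'$ are the leading coefficients, then $aa'(\zeta-\zeta')$ is a nonzero algebraic integer of degree at most four. Its conjugates have absolute value at most $4H^2$, and their product has absolute value at least one.

For large $c$, the roots found near $z_0$ must therefore coincide, and all $Q_M$ vanish at one number $\zeta$ of degree at most two. (If all $Q_M$ are zero, take $\zeta=0$.) Thus $v(\zeta)$ is a left eigenvector of every matrix $M\operatorname{adj}(M_0)$.

*Few Eigenvalues.* Let $\gamma$ be the corresponding eigenvalue and $\gamma'$ the other one. Both are algebraic integers in $\mathbb Q(\zeta)$, and $\gamma\gamma'=\det M\det M_0$. This is a nonzero integer of absolute value $2^{O(L)}$. Its prime factors belong to a fixed finite set, since they divide determinants of nonsingular step matrices.

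The ideal $(\gamma)$ is therefore a product of powers of $O(1)$ specified prime ideals, with exponents $O(L)$. This leaves $(2L)^{O(1)}$ possible ideals. Both eigenvalues have absolute value at most $2^{O(L)}$, and hence at least $2^{-O(L)}$.

Each ideal has $O(L)$ generators in this range. In $\mathbb Q$ or an imaginary quadratic field, there are at most six units. In a real quadratic field, the units are $\pm\theta^j$ for some $\theta\ge(1+\sqrt5)/2$. There are consequently $(2L)^{O(1)}$ pairs $(\gamma,\gamma')$, with constants independent of $\zeta$ and $c$.

*Few Matrices.* Prescribing the eigenvalue at $v(\zeta)$ and the trace imposes three independent affine equations on $M\operatorname{adj}(M_0)$. So the matrices $M$ belonging to one pair $(\gamma,\gamma')$ lie on a complex affine line and, being real, on a real one. By Lemma 3(b), they account for at most three pieces. Enlarging $c$ gives the bound. For column vectors, transpose all matrices. □

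**Lemma 5.** $F(n)=2^{o(n)}$.

*Proof.* By submultiplicativity, the limit $h=\lim n^{-1}\log_2F(n)$ exists, and $F(n)\ge2^{hn}$ for all $n\ge1$. Suppose that $h>0$.

*Most Pieces Contract Slopes.* A nonsingular nonnegative matrix with a zero entry sends slope 0 or 1 to slope 0 or 1. By Lemma 4, a window of length $\ell$ has at most $4(2\ell)^c$ pieces with such a matrix. Fix $\ell$ so large that
$$2^6\cdot4(2\ell)^c\,F(\ell)^5\le2^{5.5h\ell}.$$

Let $n=6q\ell$ with $q$ large. Take a window of length $n$ with $F(n)$ pieces, number its positions $0,\dots,n$, and divide it into $6q$ blocks of length $\ell$. Call a piece *bad* if at least $q$ of its block matrices have a zero entry, and *good* otherwise. The number of bad pieces is at most
$$2^{6q}\big(4(2\ell)^c\big)^qF(\ell)^{5q}\le2^{11hn/12}.\tag{5}$$

For a nonsingular nonnegative matrix, put $\tau(M)=|\det M|/\operatorname{per}M\le1$, where $\operatorname{per}M=M_{11}M_{22}+M_{12}M_{21}$. Expansion gives $\operatorname{per}(MM')\ge\operatorname{per}M\operatorname{per}M'$, so $\tau$ is submultiplicative. The slopes of the two rows of $M$ differ by at most $\tau(M)$, as do those of its two columns. There are finitely many possible block matrices, and those with no zero entry satisfy $\tau\le\tau_0$ for a constant $0<\tau_0<1$.

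Fix $0<\kappa\le1/6$ with $12c\kappa\ell\le\log_2(1/\tau_0)$. Put $L=\lfloor\kappa n\rfloor$ and $\delta=2^{-2cL}$. We use three cuts,
$$t\in\{n/3,\ n/3+L,\ n/3+2L\}.$$
A good piece has more than $q$ positive block matrices in each outer third of the window. At each cut, the matrices of its prefix and suffix therefore both satisfy $\tau\le\tau_0^q\le\delta$.

*A Forest at Each Cut.* A *cell* is a pair consisting of a label and an interval $[j\delta,(j+1)\delta)\cap[0,1]$, with $j$ an integer. For each good piece, fix a winner containing it. At a cut $t$, the label and the slopes of the winner's left and right vectors give the piece a *left cell* and a *right cell*.

Let $a_I$ count the distinct prefixes of good pieces with left cell $I$. Let $b_J$ count the distinct suffixes of good pieces with right cell $J$. A prefix confines the left slope to an interval of length $\delta$, so it is counted in at most two cells. The same holds for suffixes. Hence
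$$\sum_Ia_I\le2F(t),\qquad \sum_Jb_J\le2F(n-t).\tag{6}$$

Join a left cell to a right cell if they occur together in a good piece. This bipartite graph is a forest. To see this, suppose it has a cycle, whose cells necessarily share one label. Let $I$ be the lowest left cell on the cycle, and let $J<J'$ be its neighbors on the cycle. The other neighbor $I'$ of $J$ satisfies $I'>I$. Then the edges $IJ'$ and $I'J$ contradict Lemma 3(a).

*Counting Good Pieces.* Put $\epsilon=h\kappa/6$, and choose $C$ with $F(k)\le C2^{(h+\epsilon)k}$ for all $k$. Call a left cell *heavy* if $a_I>2^{-2\epsilon n}F(t)$, and a right cell heavy if $b_J>2^{-2\epsilon n}F(n-t)$. By (6), each side of a cut has at most $2\cdot2^{2\epsilon n}$ heavy cells.

An edge $IJ$ accounts for at most $a_Ib_J$ pieces. Root each tree and charge every edge to its child endpoint, so that no cell is charged twice. By (6), the number of good pieces with neither cell heavy at a given cut is at most
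$$4\cdot2^{-2\epsilon n}F(t)F(n-t)\le4C^22^{(h-\epsilon)n}.\tag{7}$$

Every remaining good piece has a heavy cell at all three cuts. At two cuts $t<t'$, these cells are on the same side. There are six choices of the two cuts and the side, and then at most $4\cdot2^{4\epsilon n}$ choices of the cells. Since $L\le t'-t\le2L$, Lemma 4 leaves at most $(4L)^c$ possibilities between the cuts. The number of these pieces is thus at most
$$24\cdot2^{4\epsilon n}(4L)^c\,C^22^{(h+\epsilon)(n-L)}\le2^{(h-\epsilon)n+O(\log n)}.\tag{8}$$
For large $n$, the sum of (5), three copies of (7), and (8) is less than $2^{hn}$. This contradicts $F(n)\ge2^{hn}$. □

*Proof of Theorem 3.* Call a member $u$ of a finite set of row vectors *exposed* if it is the unique maximizer of $uf$ for some positive $f$. The exposed vectors determine the function $f\mapsto\max_u uf$ on nonnegative $f$, by continuity. Conversely, they are determined by this function, as its gradients at the positive points where it is differentiable.

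Let $\mathcal V(t,\mu)$ be the exposed vectors among the forward vectors of all labelings of $x_1\dots x_t$ that end in $\mu$. Then $\mathcal V(t+1,\mu)$ consists of the exposed vectors of
$$\bigcup_\lambda \mathcal V(t,\lambda)\,M(\lambda,\mu,x_{t+1}).$$
We compute these sets by planar convex hull computations on numbers of $O(n)$ bits, keeping one labeling for each vector. At the end we maximize $u\mathbf1$. It remains to bound the sizes of the sets.

Let $u\in\mathcal V(t,\mu)$ be nonzero, exposed by $f$, and produced by a labeling $w$. Let $s$ be the last position at which $w$ has a singular step matrix, or put $s=1$ if there is none.

If $s=1$, the forward vector at $s$ is determined by $w_1$. Otherwise, write $M_s=yz$ for a nonnegative column $y$ and row $z$. The forward vector at $s$ is $(u'y)z$, where $u'$ is the forward vector at $s-1$. Since $w$ is optimal for $f$ and $uf>0$, the scalar $u'y$ is the largest possible among prefixes ending in $w_{s-1}$. So the forward vector at $s$ is determined by $s$, $w_{s-1}$, and $w_s$.

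The rest of $w$ is therefore a regular labeling in one of $O(t)$ settings. The winner for $(\mu,f)$ in that setting has value at least $uf$, so by uniqueness it also produces $u$. Hence
$$|\mathcal V(t,\mu)|\le1+O(t)\max_{k\le t}F(k),$$
which is $2^{o(n)}$ by Lemma 5. □

**Corollary 2.** *Every fixed HMM with rational probabilities and at most four states can be decoded in time $2^{o(n)}$.*

*Proof.* Either it has two labels with two states each, or Theorem 2 applies. □

**Example.** With three states per label, the sets $\mathcal V(t,\mu)$ can grow exponentially. We use the parabola encoding of [2], written in the Bernstein basis. Let $b(z)=\big((1-z)^2,\,2z(1-z),\,z^2\big)$ and
$$T_0=\frac14\begin{pmatrix}4&0&0\\2&2&0\\1&2&1\end{pmatrix},\qquad
T_1=\frac14\begin{pmatrix}1&2&1\\0&2&2\\0&0&4\end{pmatrix},$$
so that $b(z)T_\mu=b((z+\mu)/2)$. Take labels 0 and 1, a single symbol, and transition block $T_\mu/2$ from either label into label $\mu$. Starting from $b(0)$, the forward vectors after $t$ steps are $2^{-t}b(j/2^t)$ for $0\le j<2^t$. All are exposed, because for $z_0\in[0,1]$ the polynomial $2-(z-z_0)^2$ equals $b(z)f$ for a positive vector $f$.

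## 4 Conclusions and Future Work

Assuming P ≠ NP, the smallest HMM that is NP-hard to decode has exactly four states. A binary alphabet and four critical edges suffice. At the same time, fixed models with rational probabilities and at most two states per label always admit exact decoding in subexponential time.

We leave three questions. First, where between the ETH lower bound of Theorem 1 and the $2^{o(n)}$ upper bound does the complexity of $H_4$ lie? Second, Lemma 1 uses an exact identity between parameters, as well as zero probabilities. Is there a hard four-state model whose probabilities are all positive? Finally, the last example only defeats the convex hull algorithm. Can HMMs with three states per label be decoded in subexponential time by another method?

## References

1. J. Bochi and M. Rams. The entropy of Lyapunov-optimizing measures of some matrix cocycles. *Journal of Modern Dynamics*, 10:255–286, 2016. arXiv:1312.6718.
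2. B. Brejová, D. G. Brown, and T. Vinař. The most probable labeling problem in HMMs and its application to bioinformatics. In *Algorithms in Bioinformatics (WABI)*, volume 3240 of *LNBI*, pages 426–437. Springer, 2004.
3. B. Brejová, D. G. Brown, and T. Vinař. The most probable annotation problem in HMMs and its application to bioinformatics. *Journal of Computer and System Sciences*, 73(7):1060–1077, 2007.
4. C. P. de Campos. New complexity results for MAP in Bayesian networks. In *International Joint Conference on Artificial Intelligence (IJCAI)*, 2011. Extended version: arXiv:1007.3884.
5. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
6. R. B. Lyngsø and C. N. S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences*, 65(3):545–569, 2002.
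7. R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21(5):1071–1088, 1973.
8. Z. Wu and Q. He. Optimal switching sequence for switched linear systems. arXiv:1805.04677, 2018.
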